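# Optimal deletion of redundant samples for core vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A core vector machine (CVM) trains a kernel classifier by computing a minimum enclosing ball (MEB). Wang, Zhang, Zhang and Qiao showed that samples close enough to the current center can be deleted without changing this ball, and other deletion radii have been found since. This paper gives a radius that dominates theirs and the best later one. For the plain MEB problem it is optimal for every list of sample-to-center distances. For L2-SVMs it is larger still, and it is optimal in the final phase of training. We also give a directional test, prove it optimal for the plain problem given the information it reads, and show that exploiting all evaluated kernel entries is NP-hard. Finally, we certify deletions that remain exact after arbitrary new samples arrive.

*Keywords:* Minimum enclosing ball; Core vector machine; Safe screening; Online classifier

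## 1. Introduction

CVMs [1] solve kernel learning problems by growing a core set $S$ of the sample set $P$. Each iteration computes $B(c_t,r)=\mathrm{MEB}(S)$ and measures the distance from $c_t$ to every sample. It therefore pays to discard samples that cannot influence $\mathrm{MEB}(P)$.

Let $D_1\ge D_2$ be the two largest of these distances. The main theorem of Wang et al. [2, Theorem 1] allows the deletion of samples whose distance from $c_t$ is less than

$$r_W=R_0-\min\Big\{\sqrt{D_1^2-R_0^2},\ \sqrt{\tfrac14(D_1+D_2)^2-r^2}\Big\},\qquad R_0=\frac{D_1^2+r^2}{2D_1}.\tag{1}$$

The best later radius known to us [3,4] is

$$r_P=\sqrt{(D_1^2+r^2)/2}-\sqrt{(D_1^2-r^2)/2}.\tag{2}$$

These rules have three limitations:

- they ignore most of what the iteration has computed;
- when $D_1=(1+\varepsilon)r$, they preserve a shell of width of order $\sqrt\varepsilon\,r$, whatever the data;
- they concern a fixed set $P$, so a deleted sample may be needed once new samples arrive.

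We address these limitations without any further kernel evaluations.

- **Optimal radius.** For the plain MEB problem, the largest safe radius is
$$\rho_0=\tfrac12\Big(\sqrt{D_1^2+D_2^2+2r^2}-\sqrt{D_1^2+D_2^2-2r^2}\Big),\tag{3}$$
even for rules that read the distances of all non-core samples. For L2-SVMs with cost coefficient $C$ we obtain a larger radius and a matching lower bound. The shell then has width $O(\varepsilon r^2\sqrt{nC})$, where $n$ samples lie outside the current ball (Theorems 1–3).
- **Directional deletion.** A small convex program gives the best test, for the plain problem, that also reads the position of the tested sample relative to $S$. Using the positions of all samples relative to $S$ is NP-hard (Theorems 4 and 5).
- **Online deletion.** Under a covariance condition, a deletion stays exact for a number of arbitrary arrivals proportional to the number of misclassified core samples (Theorem 6).

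Section 2 surveys earlier rules and Section 3 fixes notation. Section 4 presents and analyzes the deletion algorithm, and Section 5 treats new arrivals. Section 6 compares the radii numerically and Section 7 concludes. The lemmas are collected in the appendix.

## 2. Literature review on existing deletion rules

Ahipaşaoğlu and Yıldırım [5] obtained the radius $r-\sqrt{D_1^2-r^2}$, which Källberg and Larsson [6] enlarged. Raj et al. [3, Corollary 9] derived a test from the Frank–Wolfe gap that is equivalent to (2). Pronzato [4] also obtained (2) and showed it to be best possible as a function of $r$ and $D_1$. Our Lemma 2 refines the argument behind (2) by bounding the optimal weights. That bound is elementary and has a classical counterpart for D-optimal designs [7].

In machine learning, such rules are called safe screening. Duality-gap rules are given in [8,9], and a recent version for the geometric formulation of SVMs is in [10]. For smooth losses, gap rules already benefit from the curvature of the loss. Our quadratic term uses the same mechanism, and what is new is the optimal threshold. Maximizing over a safe region cut by half-spaces is familiar from Lasso screening [11].

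For changing data, Okumura et al. [12] bounded the effect of a few added samples through strong convexity. We use instead a quantity modeled on the leverage of regression analysis. Some limit on the arrivals is unavoidable: Giliberti et al. [13] showed that the best ratio attainable by small-memory streaming MEB algorithms in high dimension is $2/\sqrt e$.

## 3. Brief review of core vector machines

We represent sample $i$ by

$$p_i=(\phi_i,\sqrt\mu\,e_i)\in H\oplus\ell_2,$$

where $H$ is an infinite-dimensional Hilbert space, the $e_i$ are orthonormal and $\mu\ge0$. The plain MEB problem has $\mu=0$, and every point set can be treated in this way. The L2-SVMs have $\mu=1/C$. For a feature map $\varphi$, one takes $\phi_i=\varphi(x_i)$ in the one-class case and $\phi_i=y_i(\varphi(x_i),1)$ in the two-class case [1].

The core set $S$ may be any subset of $P$. Put

$$d_i=\|p_i-c_t\|,\qquad g_i=d_i^2-r^2,\qquad r_0^2=r^2-\mu .$$

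By Lemma 1, $c_t=\sum_{i\in S}\alpha_ip_i$ for a probability vector $\alpha$ with $\alpha_ig_i=0$. Also $g_i\le0$ on $S$. We assume $r^2>\mu$, since otherwise no non-core sample is interior to $B(c_t,r)$. At least two core samples lie on the boundary, so $D_2\ge r$, with distances counted with multiplicity.

A sample is a *violator* if $g_i>0$. It is *essential* if it lies outside the MEB of the other samples, so that deleting it changes the solution. By Lemma 1, all samples interior to $\mathrm{MEB}(P)$ can be deleted together.

## 4. The optimal redundant samples deletion algorithm

### 4.1. Deletion algorithm

For $0<\gamma\le\frac12$ define

$$\Gamma_\gamma=\max\Big\{\sum_{i\notin S}(\lambda_ig_i-2\mu\lambda_i^2):\ 0\le\lambda_i\le\gamma,\ \sum_{i\notin S}\lambda_i\le1\Big\},\qquad \Gamma=\Gamma_{1/2}.\tag{4}$$

Only violators contribute. If $\mu=0$, then $\Gamma=(D_1^2+D_2^2)/2-r^2$. If $\mu>0$, the Karush–Kuhn–Tucker conditions give the maximizer

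$$\lambda_i=\min\{\gamma,\ (g_i-\ell)_+/(4\mu)\},\tag{5}$$

where $\ell\ge0$ is the least value for which $\sum\lambda_i\le1$. It can be found by sorting the violators.

The deletion radius is $\rho(\Gamma)$, where

$$\rho(G)^2=\mu+\Big(\sqrt{r_0^2+G/2}-\sqrt{G/2}\Big)^2.\tag{6}$$

The function $\rho$ decreases from $\rho(0)=r$. For $\mu=0$ we have $\rho(\Gamma)=\rho_0$.

For the directional test, let $a_i=p_i-c_t$ for $i\in S$ and $a_j=(\phi_j,0)-c_t$ for $j\notin S$. Define

$$\mathcal K=\{(u,\tau):\ g_i-2\langle a_i,u\rangle\le\tau\ \ (i\in S),\quad \tau+2\|u\|^2\le\Gamma\},$$

$$\Phi_j=\max_{(u,\tau)\in\mathcal K}\big(g_j-2\langle a_j,u\rangle-\tau\big).\tag{7}$$

We may restrict $u$ to the span of $a_j$ and the $a_i$, $i\in S$. Thus (7) is a convex program in at most $|S|+2$ variables, determined by $\Gamma$ and the kernel matrix of $S\cup\{j\}$.

**Algorithm 1.** Optimal redundant samples deletion.

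1. Choose the initial core set $S$ as in the CVM.
2. Compute $B(c_t,r)=\mathrm{MEB}(S)$ and the distances $d_i$ of the preserved samples.
3. If $r^2>\mu$, compute $\Gamma$ and delete each $j\notin S$ with $d_j<\rho(\Gamma)$. Optionally, also delete each $j\notin S$ with $\Phi_j<0$.
4. If $D_1\le(1+\varepsilon)r$, stop. Otherwise add a furthest sample to $S$ and return to Step 2.

### 4.2. Theoretical analysis of the algorithm

**Theorem 1.** *Every sample with $d_j<\rho(\Gamma)$, and every non-core sample with $\Phi_j<0$, is interior to $\mathrm{MEB}(P)$. Hence Algorithm 1 never changes the MEB of the preserved samples.*

**Proof.** The claim about $\Phi_j$ is part of Lemma 2. Let $j\notin S$ and $\eta=\sqrt{\Gamma/2}$. We have $\|a_j\|^2=d_j^2-\mu$, so $g_j=\|a_j\|^2-r_0^2$. By Lemma 2, $\tau\ge0$ and $\|u\|\le\eta$ on $\mathcal K$. Therefore

$$\Phi_j\le\|a_j\|^2+2\eta\|a_j\|-r_0^2 .$$

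The right side is negative exactly when $d_j<\rho(\Gamma)$.

If $j\in S$ and $d_j<\rho(\Gamma)\le r$, then $\alpha_j=0$. Moving $j$ out of $S$ changes neither $B(c_t,r)$ nor $\Gamma$, so the previous case applies. □

A *distance rule* reads only $\mu$, $r$ and the list $(d_i)_{i\notin S}$. Rules (1) and (2) are of this kind. The next theorem bounds what any safe distance rule can delete, separately for each list.

**Theorem 2.** *Let $j\notin S$. In each of the following cases there is a sample set, with a core set giving the same $\mu$, $r$ and $(d_i)_{i\notin S}$, in which $j$ is essential.*

*(a) $\mu=0$ and $d_j>\rho(\Gamma)$.*

*(b) $\mu>0$, $r^2\ge3\mu$, $D_1^2-r^2\le\mu$ and $d_j>\rho(\Gamma)$.*

*(c) $\mu>0$, $\zeta:=\max\{\mu,D_1^2-r^2\}/r_0^2\le\frac12$ and $d_j>\rho((1-\zeta)\Gamma)$.*

**Proof.** Suppose no sample other than $j$ is a violator. The hypothesis then forces $d_j>r$, and $j$ is already essential. So assume there is another violator. Removing $j$ from the list leaves every $\Gamma_\gamma$ unchanged if $d_j\le r$. If $d_j>r$, then $d_j$ exceeds every value of $\rho$. In both cases, an inequality $d_j>\rho(\Gamma_\gamma)$ remains true when $\Gamma_\gamma$ is computed without $j$.

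(a) Compute $D_1$, $D_2$ and $\Gamma=2\eta^2$ without $j$. In the plane take

$$S=\{(0,r),(0,-r)\},\qquad c=(\eta,0),\qquad R^2=r^2+\eta^2 .$$

Then $S\subset B(c,R)$, $R-\eta\le r$ and $2(R^2+\eta^2)=D_1^2+D_2^2$.

If $D_2>r$, Lemma 3 places the two furthest samples at the ends of a diameter. If $D_2=r$, place the only violator at $(2\eta,-r)$. It has norm $D_1$ and forms a diameter with $(0,r)$. Place the remaining non-core samples other than $j$ in the ball, at their prescribed norms, again by Lemma 3.

The MEB without $j$ is now $B(c,R)$. The point $p_j=(-d_j,0)$ lies outside it, because $d_j>R-\eta$.

(b), (c) Define $\zeta$ as in (c). In case (b) we also have $\zeta\le\frac12$. Put $\gamma=(1-\zeta)/2\ge\frac14$.

In case (b), the maximizer (5) for $\Gamma$ has all $\lambda_i\le\frac14$, so $\Gamma_\gamma=\Gamma$. In case (c), multiplying that maximizer by $1-\zeta$ shows that $\Gamma_\gamma\ge(1-\zeta)\Gamma$. In both cases $d_j>\rho(\Gamma_\gamma)$, and Lemma 4 applies. □

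We next compare the radii and bound the width of the preserved shell. This sharpens [2, Theorem 2].

**Theorem 3.** *Let $D_1>r$. Then $\rho(\Gamma)\ge\rho_0>r_W$ and $\rho_0\ge r_P$. Moreover, $\rho(\Gamma)>r_P$ unless $\mu=0$ and $D_1=D_2$. If $D_1\le(1+\varepsilon)r$, there are $n$ violators and $\varepsilon'=2\varepsilon+\varepsilon^2$, then*

$$r-\rho(\Gamma)\le\min\Big\{r\sqrt{\varepsilon'/2},\ \ \frac{\varepsilon'r^2}{4}\sqrt{n/\mu}\Big\},$$

*where the second term is omitted for $\mu=0$.*

**Proof.** Let $G_k=D_k^2-r^2$ and $\eta^2=(G_1+G_2)/4$. Then $\rho_0=\sqrt{r^2+\eta^2}-\eta$, which is strictly decreasing in $\eta$. Replacing $G_2$ by $G_1$ gives $r_P$. Next,

$$R_0^2=r^2+\frac{G_1^2}{4D_1^2}<r^2+\frac{G_1}4\le r^2+\eta^2,\qquad D_1^2-R_0^2>\frac{3G_1}4>\eta^2,$$

$$\tfrac14(D_1+D_2)^2-r^2=\eta^2+\tfrac12(D_1D_2-r^2)>\eta^2 .$$

Hence $r_W<\rho_0$. Since $\Gamma\le2\eta^2$,

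$$\rho(\Gamma)^2\ge r^2+2\eta^2-2\eta\sqrt{r^2-\mu+\eta^2}\ge\rho_0^2,$$

and the last inequality is strict for $\mu>0$.

The map $b\mapsto\sqrt{\mu+b^2}$ is 1-Lipschitz, so (6) gives $r-\rho(\Gamma)\le\sqrt{\Gamma/2}$. Finally, (4) gives $\Gamma\le G_1\le\varepsilon'r^2$ and, by maximizing each term separately,

$$\Gamma\le\frac1{8\mu}\sum_{i\notin S}(g_i)_+^2 .\tag{8}$$

The stated bound follows. □

To delete more, a rule must read more than distances.

**Theorem 4.** *Let $j\notin S$.*

*(a) Let $\beta$ be a real vector supported on $\{i:\alpha_i>0\}$ with $\sum\beta_i=1$. Let $\theta\ge0$ satisfy $\beta+\theta\alpha\ge0$, and put $h=\|(\phi_j,0)-\sum\beta_ip_i\|$. Then*

$$\Phi_j\le g_j+\theta\,\Gamma+h\sqrt{2\Gamma}.\tag{9}$$

*(b) Let $\mu=0$ and $d_j\le r$, and suppose two other non-core samples have $d_i\ge r$. If $\Phi_j>0$, the non-core samples other than $j$ can be moved, keeping their distances from $c_t$, so that $j$ becomes essential.*

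**Proof.** (a) Let $(u,\tau)\in\mathcal K$ and $\sigma_i=\tau+2\langle a_i,u\rangle$. Then $\sigma_i\ge0$ whenever $\alpha_i>0$, and $\sum\alpha_i\sigma_i=\tau$. Write $a_j=\sum\beta_ia_i+w$, so that $\|w\|=h$. The objective in (7) equals

$$g_j-\sum\beta_i\sigma_i-2\langle w,u\rangle\le g_j+\theta\tau+2h\|u\|.$$

Lemma 2 now gives (9).

(b) Translate so that $c_t=0$, and take a maximizer $(u,\tau)$ of (7). Add to $u$ a vector orthogonal to $u$, $p_j$ and $S$, of such length that $\tau+2\|u\|^2=\Gamma$. This changes neither the objective nor the other constraints.

Put $c=u$ and $R^2=r^2+\tau+\|u\|^2$. By (A.1), the ball $B(c,R)$ contains $S$ but not $p_j$. Hence $R<\|p_j-c\|\le r+\|c\|$. Also

$$2(R^2+\|c\|^2)=2r^2+2\Gamma=D_1^2+D_2^2 .$$

By hypothesis, $D_1$ and $D_2$ are attained by non-core samples other than $j$. Lemma 3 lets us move these two to the ends of a diameter and the rest into the ball. The MEB without $j$ is then $B(c,R)$. □

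For example, let $\mu=0$ and let $p_j$ lie in the affine hull of the support vectors. Then we can take $h=0$, and the margin required by (9) is linear in $\Gamma$ instead of being of order $\sqrt\Gamma$.

The CVM also knows the kernel values between $S$ and all the other samples. Unless P = NP, no efficient rule makes full use of them.

**Theorem 5.** *Let $\mu=0$. Given a sample $j$ and rational values of $\|p_k\|^2$ and $\langle p_i,p_k\rangle$ for all $i\in S$ and $k\in P$, it is NP-hard to decide whether $j$ is essential in some sample set having these values.*

**Proof.** Deciding whether a simple graph has a cut with at least $q$ edges is NP-complete [14]. Lemma 5 gives a polynomial reduction from this problem. □

## 5. Online CVM with permanent deletion

Suppose at most $n$ samples will arrive later, each within distance $\bar D$ of $c_t$. Append $n$ copies of $\bar D$ to the list before computing $\Gamma$. The result bounds the value of $\Gamma$ for every admissible enlargement of $P$, and $\mathcal K$ grows with $\Gamma$. By Theorem 1, the deletions are therefore exact for all these enlargements. Theorem 2 applies to the lengthened list as well.

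For L2-SVMs, the directional test needs no assumption on where the new samples fall. Let $\mu>0$, and let $\|\phi_i\|^2=\kappa$ for all present and future samples, as the CVM requires. Write $c_t=(w,\sqrt\mu\,\alpha)$ and set

$$\omega=\|c_t\|^2,\qquad m_i=\langle w,\phi_i\rangle/\omega,\qquad \xi=1+\sqrt\kappa\,\|w\|/\omega .$$

Thus $w/\omega$ is the classifier in its usual scaling and $m_i$ is the margin of sample $i$. Let $T=\{i\in S:m_i\le0\}$ be the set of misclassified core samples.

**Theorem 6.** *Let $j\notin S$ have $m_j\ge1+\Delta$, where $0<\Delta\le1$. Let $\beta$ be supported on $T$ with $\sum\beta_i=1$, and let*

$$L\ge\max\Big\{\|\beta\|_\infty,\ \|\beta\|_2^2+\mu^{-1}\big\|\phi_j-\textstyle\sum\beta_i\phi_i\big\|^2\Big\}.$$

*Then $p_j$ is interior to the MEB of every finite enlargement of $P$ that has at most $\Delta^2/(\xi^2L)$ samples outside $B(c_t,r)$.*

*In particular, suppose the present features lie in a finite-dimensional space on which the covariance $\Sigma$ of $(\phi_i)_{i\in T}$ satisfies $\Sigma\succeq\sigma I$, with $\sigma>0$. Then the number of samples allowed outside $B(c_t,r)$ can be taken to be*

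$$\frac{\Delta^2}{\xi^2(1+4\kappa/\sigma)}\,|T| .$$

**Proof.** From $\sum\alpha_ig_i=0$ we get $r^2=\kappa+\mu-\omega$. Hence

$$g_i=2\omega(1-m_i)-2\mu\alpha_i,$$

with $\alpha_i=0$ outside $S$. It follows that $\alpha_i\ge\omega/\mu$ on $T$, that $g_j\le-2\omega\Delta$, and that $g_i\le2\omega\xi$ for every sample.

Suppose the enlarged set has $n$ violators. By (8), its value of $\Gamma$ is at most $n\omega^2\xi^2/(2\mu)$. Apply (9) to the enlarged set with $\theta=L\mu/\omega$, noting that $h^2\le\mu L$. With $y=\xi\sqrt{nL}\le\Delta\le1$ we obtain

$$\Phi_j\le\omega\big(-2\Delta+\tfrac12y^2+y\big)<0 .$$

Theorem 1 proves the first claim.

For the second, let $\bar\phi$ be the mean over $T$ and take

$$\beta_i=|T|^{-1}\big(1+\langle\phi_i-\bar\phi,\Sigma^{-1}(\phi_j-\bar\phi)\rangle\big).$$

Then $\sum\beta_i=1$, $\sum\beta_i\phi_i=\phi_j$ and $|T|\,\|\beta\|_2^2=1+\langle\phi_j-\bar\phi,\Sigma^{-1}(\phi_j-\bar\phi)\rangle$. Every feature vector is within $2\sqrt\kappa$ of $\bar\phi$, so $L=(1+4\kappa/\sigma)/|T|$ is admissible. □

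## 6. Numerical illustration

Table 1 evaluates the formulas; it does not report experiments on data. The values $\mu=1/20$ and $\varepsilon=10^{-6}$ are those of most experiments in [2].

**Table 1.** Width of the preserved shell ($r$ minus the deletion radius), for $r=1$ and $n$ violators at distance $1+\varepsilon$.

| $\varepsilon$ | $n$ | Rule (1) | Rule (2) | Theorem 1, $\mu=0$ | Theorem 1, $\mu=1/20$ |
|---|---|---|---|---|---|
| $10^{-1}$ | 1 | 0.316 | 0.273 | 0.203 | 0.174 |
| $10^{-3}$ | 1 | 0.0316 | 0.0311 | 0.0221 | 0.00218 |
| $10^{-6}$ | 100 | 0.00141 | 0.00100 | 0.00100 | 0.0000218 |

## 7. Conclusion

We have determined the optimal deletion radius of the plain MEB problem for every list of distances. For L2-SVMs the radius is exactly optimal when $r^2\ge3\mu$ and $D_1^2-r^2\le\mu$. It is optimal up to a factor $1-\zeta$ in $\Gamma$ when $\zeta\le\frac12$. The directional test goes beyond distance rules and gives deletions that survive online updates.

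For $\mu>0$, the exact radius in the remaining range and the optimal directional test are open. Our lower bounds treat $S$ as an arbitrary subset. They do not cover rules that exploit the history of the iteration or the value of $\kappa$.

## Appendix A. Lemmas and their proofs

For any ball $B(c,R)$, put $\tau=R^2-r^2-\|c-c_t\|^2$. Expanding the square gives

$$\|p_i-c\|^2-R^2=g_i-2\langle p_i-c_t,\,c-c_t\rangle-\tau.\tag{A.1}$$

**Lemma 1.** *A ball $B(c,R)$ containing a finite set $\{p_i\}$ is its MEB if and only if $c=\sum\lambda_ip_i$ for a probability vector $\lambda$ supported on boundary points. In that case $R^2$ is the maximum of $\sum\nu_i\|p_i\|^2-\|\sum\nu_ip_i\|^2$ over probability vectors $\nu$. If $R>0$, every $\lambda_i$ is at most $\frac12$.*

**Proof.** The first two statements are the standard optimality conditions and duality for the MEB [15]. For the third,

$$\lambda_iR=\Big\|\sum_{k\ne i}\lambda_k(p_k-c)\Big\|\le(1-\lambda_i)R.\qquad\square$$

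**Lemma 2.** *On $\mathcal K$ we have $0\le\tau\le\Gamma$ and $\|u\|^2\le\Gamma/2$. If $B(c,R)=\mathrm{MEB}(P)$, then $\|p_j-c\|^2-R^2\le\Phi_j$ for every $j\notin S$.*

**Proof.** Average the linear constraints of $\mathcal K$ with weights $\alpha$. Since $\sum\alpha_ig_i=0$ and $\sum\alpha_ia_i=0$, this gives $\tau\ge0$. The other two bounds follow from the quadratic constraint.

Let $\lambda$ be the weights of $c$ from Lemma 1, and take $\tau$ as in (A.1). Obtain $u$ from $c-c_t$ by setting to zero its coordinates $\sqrt\mu\,\lambda_i$ along $e_i$ for $i\notin S$. For $i\in S$, (A.1) gives $g_i-2\langle a_i,u\rangle\le\tau$. Averaging (A.1) with weights $\lambda$ gives

$$\sum_i\lambda_ig_i=\tau+2\|c-c_t\|^2=\tau+2\|u\|^2+2\mu\sum_{i\notin S}\lambda_i^2 .$$

Since $g_i\le0$ on $S$ and $\lambda_i\le\frac12$, we get $\tau+2\|u\|^2\le\Gamma$. So $(u,\tau)\in\mathcal K$. For $j\notin S$, the right side of (A.1) equals $g_j-2\langle a_j,u\rangle-\tau-2\mu\lambda_j$, which is at most $\Phi_j$. □

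**Lemma 3.** *Let $\mu=0$, $c_t=0$ and $r\le D_2\le D_1$. Suppose $S\subset B(c,R)$, $R-\|c\|\le r$ and $2(R^2+\|c\|^2)=D_1^2+D_2^2$. Then, in any plane through $0$ and $c$, the ball has a diameter whose ends have norms $D_1$ and $D_2$, and it contains points of every norm in $[0,D_1]$.*

**Proof.** Put $\delta=\|c\|$. The ball contains $0\in\operatorname{conv}S$, so $0\le R-\delta\le D_2$. Since $(R-\delta)^2+(R+\delta)^2=D_1^2+D_2^2$, it follows that $R-\delta\le D_1\le R+\delta$.

By continuity, some unit vector $v$ in the plane has $\|c+Rv\|=D_1$. The parallelogram law then gives $\|c-Rv\|=D_2$. The segment from $0$ to $c+Rv$ lies in the ball and supplies the remaining norms. □

**Lemma 4.** *Let $\mu>0$, let $\zeta\le\frac12$ be as in Theorem 2, and put $\gamma=(1-\zeta)/2$. Let $j\notin S$, and let $2\eta^2>0$ be the value of $\Gamma_\gamma$ computed without $j$. If $d_j>\rho(2\eta^2)$, the conclusion of Theorem 2 holds.*

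**Proof.** Let $U=P\setminus S$. Since $c_t$ has a nonzero $\ell_2$ component, each $k\in U$ has $n_k^2:=d_k^2-\mu=r_0^2+g_k>0$. Below, $i$ ranges over $U\setminus\{j\}$.

*Step 1: first coordinates.* Let $\lambda$ and $\ell$ be given by (5), and put $\lambda_0=1-\sum\lambda_i$. Then $\ell\lambda_0=0$. Set

$$q_i=(g_i)_+-2\mu\lambda_i\ge0,\qquad s_i=q_i/(2\eta).$$

If $\lambda_i>0$, then $g_i>\ell$ and $q_i\ge\ell+2\mu\lambda_i$. Therefore

$$2\eta^2=\sum\lambda_iq_i\ge\ell+2\mu\sum\lambda_i^2,\qquad \sum\lambda_is_i=\eta .$$

There are three cases.

- If $\lambda_i=0$, then $q_i=(g_i)_+\le\ell\le2\eta^2$, so $s_i^2\le(g_i)_+/2$.
- If $0<\lambda_i<\gamma$, then $q_i=\ell+2\mu\lambda_i$. By Cauchy–Schwarz, $q_i^2\le(\ell+2\mu\lambda_i^2)(\ell+2\mu)$, so $s_i^2\le\ell/2+\mu\le g_i+\mu$.
- If $\lambda_i=\gamma\ge\frac14$, then $q_i\le8\eta^2$, so $s_i^2\le2q_i\le2g_i$.

Hence $t_i=\sqrt{n_i^2-s_i^2}$ is real, and

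$$(1-\zeta)r_0^2\le t_i^2\le(1+\zeta)r_0^2\qquad\text{whenever }\lambda_i>0 .$$

*Step 2: the other coordinates.* For each $i$,

$$\lambda_it_i\le\frac{1-\zeta}2\sqrt{1+\zeta}\,r_0\le\frac{1+\zeta}2\sqrt{1-\zeta}\,r_0\le\lambda_0r_0+\sum_{k\in U\setminus\{i,j\}}\lambda_kt_k .$$

By the polygon inequality, the shortest possible sum of planar vectors with lengths $l_i$ has length $(2\max l_i-\sum l_i)_+$. So there are unit vectors $v_i\in\mathbb R^2$ with $\|\sum\lambda_it_iv_i\|\le\lambda_0r_0$.

We can therefore choose a unit vector $v_0$ and weights $\lambda_\pm\ge0$ with $\lambda_++\lambda_-=\lambda_0$ and

$$(\lambda_+-\lambda_-)r_0v_0+\sum\lambda_it_iv_i=0 .$$

In $\mathbb R\times\mathbb R^2$ define

$$\psi_\pm=(0,\pm r_0v_0),\qquad \psi_i=(s_i,t_iv_i),\qquad \psi_j=(-n_j,0).$$

With $\lambda_j=0$, the $\lambda$-weighted mean of these points is $(\eta,0)$.

*Step 3: a limiting problem.* On the simplex indexed by $U\cup\{+,-\}$, consider the concave function

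$$F(\nu)=\sum_k\nu_k\|\psi_k\|^2-\Big\|\sum_k\nu_k\psi_k\Big\|^2-\mu\sum_{k\in U}\nu_k^2 .$$

Its partial derivatives at $\lambda$ are

$$\partial_\pm F=r_0^2,\qquad \partial_iF=r_0^2+g_i-(g_i)_+,\qquad \partial_jF=n_j^2+2\eta n_j .$$

We have $\partial_iF\le r_0^2$, with equality when $\lambda_i>0$. The hypothesis on $d_j$ says that $\partial_jF>r_0^2$. Thus $\lambda$ maximizes $F$ on the face $\nu_j=0$, and the maximum over the whole simplex is strictly larger.

*Step 4: a finite sample set.* Let the new core set have $2M$ samples. Give $M$ of them the feature vector $\psi_+$ and $M$ the feature vector $\psi_-$, both rescaled to squared norm $r_0^2+\mu/(2M)$. Give each $k\in U$ the feature vector $\psi_k$ rescaled to squared norm $n_k^2-\mu/(2M)$, which is positive for large $M$.

By Lemma 1 with uniform weights, the core set has squared radius $r_0^2+\mu=r^2$. Sample $k\in U$ is at squared distance $n_k^2+\mu=d_k^2$ from its center.

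In the dual problem of Lemma 1, it is optimal to share weight equally among copies. The squared radius of the whole set is therefore $\mu+\max F_M$. Here $F_M$ is $F$ formed with the rescaled vectors, minus $\mu(\nu_+^2+\nu_-^2)/M$. Removing $j$ restricts the maximum to the face $\nu_j=0$. Since $F_M\to F$ uniformly, Step 3 shows that removing $j$ strictly decreases the radius for large $M$. □

**Lemma 5.** *From a simple graph $(V,E)$ with $n\ge2$ vertices and an integer $1\le q\le|E|$, one can construct in polynomial time an instance of the problem in Theorem 5 whose answer is yes if and only if the graph has a cut with at least $q$ edges.*

**Proof.** Put $s=1/(20n^3)$ and $\vartheta=\frac32s^3(q-\frac12)$. Take orthonormal vectors $z_0$, $z_*$, $z_v$ for $v\in V$, and $z_{vw}$ for each ordered pair of adjacent vertices. Let $H_0$ be their span. Let $b_v$ and $b_*$ be the positive multiples of $z_v$ and $z_*$ with

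$$\|b_v\|^2=1-(2\deg v+1)s^2,\qquad \|b_*\|^2=1-\vartheta-2|E|s^2 .$$

The core set consists of $\pm z_0$, all $z_{vw}$, all $b_v$ and $b_*$. Its MEB is $B(0,1)$. The other samples are a vector $o\perp H_0$ with $\|o\|=2$, and

$$p_v=b_v+s\sum_{w\sim v}(z_{wv}-z_{vw})+y_v,\qquad p_j=b_*-s\sum_{(v,w)}z_{vw},$$

where $y_v\perp H_0$ and $\|y_v\|=s$. Thus $\|p_v\|=1$ and $\|p_j\|^2=1-\vartheta$.

All prescribed values are rational. Since $S$ spans $H_0$, the sample sets having these values are, up to isometry, exactly those obtained by varying $o$ and the $y_v$. Put $x_v=(-\langle o,y_v\rangle)_+/(2s)$. The vector $x$ ranges over all of $[0,1]^V$.

Let $B(c,R)$ be the MEB without $j$, with weights $\lambda$, and take $\tau$ as in (A.1). By symmetry $c\perp z_0$, so $\tau\ge0$. By (A.1), every sample $p$ other than $p_j$ satisfies

$$2\langle p,c\rangle\ge\|p\|^2-1-\tau,\quad\text{with equality if its weight is positive.}\tag{A.2}$$

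The samples $b_v$ and $b_*$ have norm less than 1 and nonnegative inner product with every sample. So their weights vanish.

Distinct samples among $o$, the $p_v$ and the $z_{vw}$ have inner products of absolute value at most $2s$. Hence (A.2) gives $\lambda_o\le\frac38+\frac s2$ and $\lambda_v,\lambda_{vw}\le2s$. These weights total at most $\frac38+\frac s2+2sn^2<1$. So $z_0$ or $-z_0$ has positive weight, and $\tau=0$.

Now (A.2) for $o$ gives

$$4\lambda_o=\Big(\tfrac32-\sum_v\lambda_v\langle o,y_v\rangle\Big)_+,$$

so $|\lambda_o-\frac38|\le ns^2$.

For $p_v$, (A.2) gives $\lambda_v=(-\langle p_v,c-\lambda_vp_v\rangle)_+$. In this inner product the samples $z_{vw}$ and $z_{wv}$ contribute at most $4ns^2$ in absolute value. The other $p_w$ contribute at most $6ns^3$, since $|\langle p_v,p_w\rangle|\le3s^2$. Replacing $\lambda_o$ by $\frac38$ costs at most $2ns^3$. Therefore

$$\big|\lambda_v-\tfrac34sx_v\big|\le5ns^2 .$$

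Finally, $\langle z_{vw},c\rangle=\lambda_{vw}+s(\lambda_w-\lambda_v)$, which by (A.2) equals $s(\lambda_w-\lambda_v)_+$. Since $\langle b_*,c\rangle=0$, (A.1) yields

$$\|p_j-c\|^2-R^2=-\vartheta+2s^2\sum_{vw\in E}|\lambda_v-\lambda_w|=\tfrac32s^3\Big(\sum_{vw\in E}|x_v-x_w|-q+\tfrac12+\chi\Big),$$

where $|\chi|\le\frac{40}3|E|ns\le\frac13$.

The convex function $\sum_{vw\in E}|x_v-x_w|$ attains its maximum over $[0,1]^V$ at a vertex of the cube, so this maximum is the size of a largest cut. If that size is at least $q$, the displayed quantity is positive for some sample set. If it is at most $q-1$, the quantity is negative for all of them. □
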